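# Approximating Uniform Operational Consistent Answers Beyond Primary Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform operational consistent query answering repairs a database by deleting facts, singly or in conflicting pairs. The probability of an answer comes from a uniform choice of a repair, of a repairing sequence, or of the next operation. Calautti, Livshits, Pieris and Schneider gave a fully polynomial-time randomized approximation scheme (FPRAS) for uniform operations under keys, and for the other two semantics under primary keys. They left one approximability question open for each semantics. We answer all three, for conjunctive queries and in data complexity. Our negative results assume RP ≠ NP.

For uniform operations, we extend the FPRAS from keys to arbitrary functional dependencies (FDs), on databases where only logarithmically many facts agree on all attributes of an FD. Some restriction is necessary: the FDs $A\to B$ and $B\to A$ over a ternary relation admit no FPRAS, even for an atomic query. For uniform sequences, a set of FDs admits an FPRAS for all conjunctive queries exactly when it is equivalent to one with a left-hand-side chain. For uniform repairs, two keys per relation always admit an FPRAS, while some set of three keys does not.

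## 1 Introduction

Consistent query answering (CQA) evaluates a query over the repairs of a database that violates its constraints [1]. In the operational variant of Calautti, Libkin and Pieris [4], a repair is the outcome of a random sequence of updates, and every candidate answer receives a probability. Computing this probability is intractable, so the central issue is whether it can be approximated with small relative error.

Calautti, Livshits, Pieris and Schneider [5] studied three ways of randomizing the process: uniform repairs, uniform sequences, and uniform operations. All three admit an FPRAS under primary keys. Their main theorem states that uniform operations admit one under arbitrary keys. For general FDs they obtained an FPRAS only after forbidding the deletion of pairs, and they proved inapproximability for uniform repairs. They left open (i) keys under uniform repairs, (ii) keys and FDs under uniform sequences, where they conjectured inapproximability, and (iii) FDs under uniform operations.

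Subsequent work treats the combined complexity of the problem for primary keys [7]. For classical repairs, FDs whose left-hand sides form a chain are known to allow exact counting of repairs [11] and approximate query answering [6]. To our knowledge, questions (i)–(iii) have remained open. Our findings are as follows, where the negative statements assume RP ≠ NP.

1. Under uniform repairs, at most two keys per relation guarantee an FPRAS, and three keys do not (Theorem 4.1).

2. Under uniform sequences, an FPRAS exists for all conjunctive queries if and only if the FDs have a left-hand-side chain, up to equivalence (Theorem 5.1). This enlarges the approximable class of [5] and proves the conjecture made there.

3. Under uniform operations, every set of FDs has an approximation scheme running in time $2^{O(\rho)}$ times a polynomial. Here $\rho$ is the largest number of facts that agree on all attributes of an FD, so the main theorem of [5] is the case $\rho=1$. Without a bound on $\rho$, two unary FDs already rule out an FPRAS, and even an approximation ratio of $2^{|D|^{1/200}}$ (Theorem 6.1).

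The third finding is our main result. The FDs $A\to B$ and $B\to A$ are keys of $R(A,B)$, and therefore approximable. Adding one unconstrained attribute destroys approximability.

Sections 4–6 derive the theorems from a few lemmas, which are proved in the appendix.

## 2 Preliminaries

**Databases and FDs.** A database $D$ is a finite set of facts over a fixed schema. An FD $R:X\to Y$, with $X,Y\subseteq\mathsf{att}(R)$, is a *key* if $X\cup Y=\mathsf{att}(R)$. Given a set $\Sigma$ of FDs, two $R$-facts *conflict* if they agree on $X$ but not on $Y$ for some $R:X\to Y$ in $\Sigma$. The conflicts are the edges of the *conflict graph* of $D$, and $N(f)$ is the set of neighbors of $f$. A set of facts is *consistent* if it contains no conflict.

**Chains and Splits.** The set $\Sigma$ has an *LHS chain* if, for each relation, the left-hand sides of its FDs are totally ordered by inclusion [11]. A set $S\subseteq\mathsf{att}(R)$ is *closed* if $X\subseteq S$ implies $Y\subseteq S$ for every $R:X\to Y$ in $\Sigma$. Two $R$-facts conflict exactly when the set of attributes on which they agree is not closed.

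A *split* over $R$ is a pair of non-closed sets $S_1,S_2$ whose intersection is closed. It is *loose* if some closed set $L\ne\mathsf{att}(R)$ contains $S_1\cup S_2$. For example, if $R$ has a split and an attribute that occurs in no FD, then it has a loose split: drop that attribute from both sets.

Let $\Sigma_2$ and $\Sigma_3$ denote $\{A\to B,\ B\to A\}$ over $R(A,B)$ and over $R(A,B,C)$, respectively. A *cograph* is a graph built from single nodes by disjoint unions and joins, where a join adds all edges between its two sides. The connection between chains and cographs, and the technique of translating fact by fact, come from [11]. We use them in the following form.

**Lemma 2.1.** *Let $\Sigma$ be a set of FDs.*

1. *$\Sigma$ has no split if and only if it is equivalent to a set with an LHS chain. In that case every conflict graph is a cograph, with a decomposition computable in polynomial time.*
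2. *If $\Sigma$ has a split (resp., a loose split) over $R$, then every database for $\Sigma_2$ (resp., $\Sigma_3$) can be translated in polynomial time into a set of $R$-facts whose conflict graph under $\Sigma$ is isomorphic to the original one.*

**Conjunctive Queries.** Let $Q(\bar x)$ be a conjunctive query (CQ) with $|Q|$ atoms. A *witness* for a tuple $\bar c$ is a consistent image of the atoms of $Q$ under a homomorphism into $D$ that maps $\bar x$ to $\bar c$. There are at most $|D|^{|Q|}$ witnesses. A consistent $D'\subseteq D$ satisfies $\bar c\in Q(D')$ exactly when it contains one. Our lower bounds use the queries
$$Q_R^j:\qquad \mathrm{Ans}(\bar x_1,\dots,\bar x_j)\ \text{:-}\ R(\bar x_1),\dots,R(\bar x_j),$$
whose variables are all distinct. They ask whether up to $j$ given facts are present.

**Approximation.** An FPRAS for a quantity $p$ returns a value in $[(1-\epsilon)p,(1+\epsilon)p]$ with probability at least $1-\delta$, in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$. If $p$ is the probability of an event, and either $p=0$ or $p\ge p_0$, then averaging $O(\log(1/\delta)/(\epsilon^2p_0))$ samples gives this guarantee. We also use the standard fact that NP ⊆ BPP implies RP = NP, and three published results.

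- **(F1)** [3] For some constant $c>0$, it is NP-hard to estimate within $cn$ the vertex cover number, or equivalently the independence number, of an $n$-node graph of maximum degree three.
- **(F2)** [8] A matching of a multigraph can be sampled within total variation distance $\xi$ of uniform, in time polynomial in the size of the multigraph and $1/\xi$.
- **(F3)** [10] The size of a union of polynomially many sets has an FPRAS if each set can be counted, sampled uniformly, and tested for membership in polynomial time.

## 3 Uniform Operational CQA

We use the semantics of [4, 5]. A *justified operation* deletes either a conflicting pair, or a single fact that has a conflict in the current database. A *complete sequence* for $D$ applies justified operations until the database is consistent. Its result is an *operational repair*, and it *keeps* the facts in that result.

The three Markov chain generators of [5] induce the following distributions on repairs:

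- $M^{\mathsf{ur}}_\Sigma$ chooses an operational repair uniformly.
- $M^{\mathsf{us}}_\Sigma$ chooses a complete sequence uniformly.
- $M^{\mathsf{uo}}_\Sigma$ chooses, at every step, a justified operation uniformly.

For fixed $\Sigma$, $Q$ and $\star\in\{\mathsf{ur},\mathsf{us},\mathsf{uo}\}$, the problem $\mathsf{OCQA}(\Sigma,M^\star_\Sigma,Q)$ takes a database $D$ and a tuple $\bar c$. It asks for the probability that $\bar c$ is an answer to $Q$ over the random repair.

We write $\pi^\star_D(H)$ for the probability that the repair contains a set $H$ of facts. It depends only on the conflict graph and on $H$. For a non-empty set $H$ of at most $j$ facts over $R$, computing it is an instance of the problem for $Q_R^j$.

## 4 Uniform Repairs

We begin with the simplest of the three questions.

**Theorem 4.1.**

1. *If $\Sigma$ consists of at most two keys per relation, then $\mathsf{OCQA}(\Sigma,M^{\mathsf{ur}}_\Sigma,Q)$ admits an FPRAS for every CQ $Q$.*
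2. *Unless RP = NP, there is a set $\Sigma$ of three keys over a relation $R$ such that $\mathsf{OCQA}(\Sigma,M^{\mathsf{ur}}_\Sigma,Q_R^1)$ admits no FPRAS.*

For a connected conflict graph with at least two nodes, the operational repairs are its independent sets [5, proof of Lemma 5.4]. Hence, in general, they are the consistent subsets that contain every conflict-free fact.

**Item (1).** Set the conflict-free facts aside. View every other fact as an edge joining its values on the left-hand sides of the two keys, with a private endpoint if there is only one key. Repairs are then the matchings of a bipartite multigraph, and (F2) samples them.

For a witness $H$, the map $I\mapsto(I\setminus N(H))\cup H$ sends repairs to repairs containing $H$. It changes at most $3|H|$ facts, so $\pi^{\mathsf{ur}}_D(H)\ge p_0:=(|D|+1)^{-3|Q|}$. Monte Carlo sampling with $\xi=\epsilon p_0/4$ gives the FPRAS.

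**Item (2).** We combine the edge-coloring encoding of [5] with the usual blow-up and self-reduction arguments (cf. [9]). Take a graph of maximum degree three and subdivide each edge twice. This raises the independence number by the number of original edges. Let the new graph have $n$ nodes and independence number $\alpha$. It has a proper 3-edge-coloring: color the edges at each original node differently, and then color the middle edges.

Over $R(A_1,\dots,A_4)$, take the keys $A_i\to\mathsf{att}(R)$ for $i\le3$. Create $n$ facts for each node $v$, distinguished by $A_4$. Their $A_i$-value is the edge of color $i$ at $v$, or $v$ itself if there is no such edge. The number $Z(D)$ of consistent subsets is the sum of $n^{|I|}$ over the independent sets $I$. Hence
$$n^\alpha\le Z(D)\le2^nn^\alpha.$$

Consider any database $D'$ and $g\in D'$. If $g$ is conflict-free, then $Z(D'\setminus\{g\})/Z(D')=1/2$. Otherwise, this ratio equals $1-\pi^{\mathsf{ur}}_{D'}(\{g\})$, and $\pi^{\mathsf{ur}}_{D'}(\{g\})\le1/2$. An FPRAS for $Q_R^1$ therefore approximates all these ratios. Deleting the facts of $D$ one by one gives $Z(D)$ within a factor of two, and so $\alpha$ within $O(n/\log n)$. By (F1), RP = NP. ∎

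## 5 Uniform Sequences

For this semantics we classify all sets of FDs.

**Theorem 5.1.** *Let $\Sigma$ be a set of FDs.*

1. *If $\Sigma$ is equivalent to a set with an LHS chain, then $\mathsf{OCQA}(\Sigma,M^{\mathsf{us}}_\Sigma,Q)$ admits an FPRAS for every CQ $Q$.*
2. *Otherwise, unless RP = NP, there is a relation $R$ such that $\mathsf{OCQA}(\Sigma,M^{\mathsf{us}}_\Sigma,Q_R^5)$ admits no FPRAS.*

Item (2) applies to the two keys of $\Sigma_2$, which proves the conjecture of [5].

**Item (1).** The main step extends the counting algorithm of [5] from primary keys to cographs.

**Lemma 5.2.** *Given a database whose conflict graph is a cograph, and a set $H$ of its facts, the complete sequences that keep $H$ can be counted in polynomial time.*

The lemma applies to all sub-databases as well. We can therefore sample these sequences uniformly, by choosing each operation in proportion to its number of completions that keep $H$. Applying (F3) to the witnesses approximates the number of sequences that yield the answer. The total number of sequences is the case $H=\emptyset$.

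**Item (2).** By Lemma 2.1, it suffices to treat $\Sigma_2$. A database is then the edge set of a simple bipartite graph, and two edges conflict when they share an endpoint.

For a consistent $S\subseteq D$, order $D\setminus S$ uniformly at random. Let $a(D,S)$ be the probability that every fact in the order conflicts with an earlier fact or with a fact of $S$. Read backwards, such orders are exactly the complete sequences of length $|D\setminus S|$ that keep $S$. They are rooted versions of graph shellings, whose exact counting is $\sharp$P-complete [2]. We first show that padding makes these longest sequences dominate.

**Lemma 5.3.** *Let $S\subseteq D$ be non-empty and consistent, with every fact within distance three of $S$ in the conflict graph. Put $d=|D|$, $L=|D\setminus S|$ and $z=(d+2)^9$. Obtain $D^+$ by adding $z$ isolated conflicting pairs. Then the number of complete sequences for $D^+$ that keep $S$ is*
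$$3^z\,(z+L)!\;a(D,S)\,(1+\eta)\qquad\text{for some }0\le\eta\le1/d.$$

Let $G=(V,E)$ have $n\ge2$ nodes, maximum degree three, and vertex cover number $\tau$. At each node, label the incident edges with distinct numbers from $\{1,2,3\}$. For $F\subseteq E$, define a bipartite graph $D_F$ using the nodes of $V$, nodes $r_0,\dots,r_3$, nodes $w_e$ for $e\in F$, and new leaves. Its edges are:

- one pendant edge at each $r_i$, these four edges forming $S$;
- the edge $vr_0$, for each $v\in V$;
- for the edge $e$ labeled $i$ at $v$, the edge $vw_e$ if $e\in F$, and the edge $vr_i$ otherwise;
- $n$ pendant edges at each $w_e$.

Every fact is within distance three of $S$.

**Lemma 5.4.** *We have $a(D_\emptyset,S)=1$. If $x$ is a pendant edge at $w_e$, then $a(D_F,S\cup\{x\})=a(D_{F\setminus\{e\}},S)$. Moreover,*
$$\bigl|\ln a(D_E,S)+(|E|+\tau)\ln n\bigr|\le7n.$$

Apply Lemma 5.3 to $S$ and to $S\cup\{x\}$, with the same padding. With $L=|D_F\setminus S|$, we get
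$$(z+L)\,\frac{\pi^{\mathsf{us}}_{D_F^+}(S\cup\{x\})}{\pi^{\mathsf{us}}_{D_F^+}(S)}=\bigl(1+O(1/n)\bigr)\,\frac{a(D_{F\setminus\{e\}},S)}{a(D_F,S)}.$$
An FPRAS for $Q_R^5$ estimates the left-hand side with relative error $O(1/n)$. Remove the at most $3n/2$ edges of $E$ one at a time and multiply the estimates. With high probability, this gives $a(D_E,S)$ within a constant factor, and hence $\tau$ within $O(n/\log n)$. By (F1), RP = NP. ∎

## 6 Uniform Operations

The *redundancy* $\rho(D)$ is the least $\rho\ge1$ such that, for each $R:X\to Y$ in $\Sigma$, at most $\rho$ facts over $R$ share the same values on $X\cup Y$. If $\Sigma$ consists of keys, then $\rho(D)=1$ for every $D$.

**Theorem 6.1.** *Let $\Sigma$ be a set of FDs.*

1. *For every CQ $Q$, the problem $\mathsf{OCQA}(\Sigma,M^{\mathsf{uo}}_\Sigma,Q)$ has a randomized approximation scheme running in time $2^{O(\rho(D))}\cdot\mathrm{poly}(\|D\|,1/\epsilon,\log(1/\delta))$. It is an FPRAS on every class of databases with $\rho(D)=O(\log|D|)$.*
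2. *If $\Sigma$ has a loose split over $R$, then, unless RP = NP, $\mathsf{OCQA}(\Sigma,M^{\mathsf{uo}}_\Sigma,Q_R^1)$ admits no FPRAS. Under the same assumptions, no randomized polynomial-time algorithm approximates it within a factor of $2^{|D|^{1/200}}$ with probability at least $3/4$.*

Both proofs use exponential clocks, a standard device for random greedy processes. A *clock* is a single fact or a conflicting pair. Each clock rings once, at an independent exponential time of mean one. Initially all facts are *alive*, and a clock is *enabled* while all its facts are alive. When an enabled clock rings, its facts die. We call this a *step*.

The alive facts form a Markov process in which each enabled clock rings at rate one. Every fact $g$ eventually dies, at a time $T_g$.

**Lemma 6.2.** *The set $\{f: T_f>T_g\text{ for all }g\in N(f)\}$ is distributed as the repair under $M^{\mathsf{uo}}_\Sigma$.*

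**Item (1).** Repairs can be sampled by running the chain, so it suffices to bound the probability of a witness from below.

**Proposition 6.3.** *For every non-empty consistent $H\subseteq D$,*
$$\pi^{\mathsf{uo}}_D(H)\ge\exp\bigl(-2|H|\,|\Sigma|\,(\rho(D)+2\ln|D|)\bigr).$$

Monte Carlo sampling now gives item (1).

Our proof does not use the corresponding bound for keys in [5]. In the April 2022 text, Appendix D.2 bounds a product $\prod_{j\le\ell}(1+5k/\sqrt j)$ by a polynomial, whereas for fixed $k\ge1$ this product is $\exp(\Theta(\sqrt\ell))$. Proposition 6.3 confirms that the polynomial lower bound stated there for keys is nevertheless true.

**Item (2).** By Lemma 2.1, it suffices to treat $\Sigma_3$. Call the facts with given values of $A$ and $B$ a *class*. The attribute $C$ lets a class have any size. Each class is consistent. Two classes conflict completely if they share their $A$-value or their $B$-value, and otherwise not at all.

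Let $G=(V,E)$ be a graph with $n$ nodes and independence number $\alpha$, where $n$ is sufficiently large. Put $m=n^3$ and $q=n^4$. The database $D_G$ has the following classes, for nodes $v$, edges $e$, and incident pairs $(e,v)$. Differently named constants are distinct.

| Class | $A$ | $B$ | Size | Conflicts with |
|---|---|---|---|---|
| $\{f\}$ | $a$ | $b$ | $1$ | $U$ |
| $U$ | $a$ | $b'$ | $q^3$ | $f$, all $P_v$ |
| $P_v$ | $a_v$ | $b'$ | $m$ | $U$, the other $P_{v'}$, all $W_{ev}$ |
| $W_{ev}$ | $a_v$ | $b_{ev}$ | $q^{10}$ | $P_v$, the other $W_{e'v}$, $Y_{ev}$ |
| $Y_{ev}$ | $a_{ev}$ | $b_{ev}$ | $q^{45}$ | $W_{ev}$, $X_{ev}$ |
| $X_{ev}$ | $a_{ev}$ | $b_e$ | $q^{50}$ | $Y_{ev}$, $Z_e$, $X_{ev'}$ where $e=vv'$ |
| $Z_e$ | $a_e$ | $b_e$ | $q^{96}$ | both $X_{ev}$, $O_e$ |
| $O_e$ | $a_e$ | $b'_e$ | $q^{101}$ | $Z_e$ |

The construction works as follows. The class $Z_e$ dies first, mostly together with facts of $O_e$, and leaves a random imbalance between the two $X$-classes of $e$. These two classes then consume each other. If $X_{ev}$ loses by a large enough margin, enough of $Y_{ev}$ remains to eliminate $W_{ev}$. In this way each edge selects at most one endpoint.

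The class $P_v$ escapes early elimination only if all edges at $v$ select $v$. It then removes $m$ facts from $U$, and each removal roughly doubles the probability of keeping $f$. That probability is thus dominated by rare runs that find a maximum independent set.

**Proposition 6.4.** *Let $p=\pi^{\mathsf{uo}}_{D_G}(\{f\})$. For all sufficiently large $n$,*
$$q^{-150n^2-6}\cdot2^{m\alpha-q^3}\ \le\ p\ \le\ 4\cdot2^{m\alpha-q^3}.$$

We have $|D_G|\le n^{406}$. If $\tilde p$ approximates $p$ within a factor of $2^{|D_G|^{1/200}}$, then
$$\frac{\log_2\tilde p+q^3}{m}=\alpha+O\!\left(\frac{n^2\log n+n^{2.03}}{n^3}\right).$$
Rounding gives $\alpha$. Hence NP ⊆ BPP, and RP = NP. ∎

## 7 Future Work

Theorem 5.1 covers every set of FDs, while Theorems 4.1 and 6.1 do not. Under uniform operations and unrestricted redundancy, we leave open the sets that have no loose split and are not equivalent to keys. The simplest case is a single non-key FD. A classification that also depends on the query remains open for all three semantics.

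## References

[1] M. Arenas, L. Bertossi, J. Chomicki. Consistent query answers in inconsistent databases. PODS 1999.

[2] M. Arenas, M. A. Schild, B. Subercaseaux. Hardness of counting orderings: Taking gadget amplification to the limit. arXiv:2606.29157, 2026.

[3] P. Berman, M. Karpinski. On some tighter inapproximability results. ICALP 1999.

[4] M. Calautti, L. Libkin, A. Pieris. An operational approach to consistent query answering. PODS 2018.

[5] M. Calautti, E. Livshits, A. Pieris, M. Schneider. Uniform operational consistent query answering. PODS 2022; journal version in ACM Trans. Database Syst. Our numbering and comparisons refer to arXiv:2204.10592, April 2022.

[6] M. Calautti, E. Livshits, A. Pieris, M. Schneider. Counting database repairs entailing a query: The case of functional dependencies. PODS 2022.

[7] M. Calautti, E. Livshits, A. Pieris, M. Schneider. Combined approximations for uniform operational consistent query answering. PODS 2024; extended version arXiv:2508.15814.

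[8] M. Jerrum, A. Sinclair. Approximating the permanent. SIAM J. Comput. 18, 1989.

[9] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. Theor. Comput. Sci. 43, 1986.

[10] R. Karp, M. Luby, N. Madras. Monte-Carlo approximation algorithms for enumeration problems. J. Algorithms 10, 1989.

[11] E. Livshits, B. Kimelfeld, J. Wijsen. Counting subset repairs with functional dependencies. J. Comput. Syst. Sci. 117, 2021.

[12] P.-A. Meyer. Démonstration simplifiée d'un théorème de Knight. Séminaire de Probabilités V, 1971.

## A Proofs of Section 2

**Proof of Lemma 2.1.** *Item (1).* Two sets of FDs are equivalent exactly when they have the same closed sets. Suppose that $\Sigma$ has an LHS chain, and that $S_1$ and $S_2$ are not closed. Each fails the closure condition for some FD. Of these two FDs, the one with the smaller left-hand side shows that $S_1\cap S_2$ is not closed. So there is no split.

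Conversely, suppose that there is no split, and fix a relation. Put $C_0=\emptyset$. As long as $C_{i-1}$ has a non-closed superset, let $X_i$ be the intersection of all such supersets, which is itself non-closed. Let $C_i$ be the least closed superset of $X_i$.

The FDs $X_i\to C_i$ follow from $\Sigma$ and form a chain. Every non-closed $S$ contains $X_1$. If $i$ is largest with $X_i\subseteq S$, then $C_i\not\subseteq S$, since otherwise $X_{i+1}\subseteq S$. The chain therefore has the same closed sets as $\Sigma$.

Facts that disagree on $X_1$ do not conflict. Facts that agree on $X_1$ but not on $C_1$ do. Among facts that agree on $C_1$, the first FD can be dropped. Induction gives the cograph decomposition.

*Item (2).* Map $R(a,b,c)$ to the fact with a fixed constant on $S_1\cap S_2$, the value $a$ on $S_1\setminus S_2$, the value $b$ on $S_2\setminus S_1$, the value $\langle a,b\rangle$ on $L\setminus(S_1\cup S_2)$, and $\langle a,b,c\rangle$ outside $L$. For $\Sigma_2$, take $L=\mathsf{att}(R)$ and omit $c$.

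Neither of $S_1,S_2$ contains the other, and $L\neq\mathsf{att}(R)$ in the case of $\Sigma_3$, so the map is injective. If two distinct facts agree on neither of $A,B$, only on $A$, only on $B$, or on both, then their images agree exactly on $S_1\cap S_2$, $S_1$, $S_2$, or $L$, respectively. Only the middle two cases are conflicts, both before and after the translation. ∎

## B Proofs of Section 5

### B.1 Proof of Lemma 5.2

A *plan* for a graph in the decomposition is a triple $(K,M,s)$. Here $K$ is a set of nodes, and $M$ is a matching disjoint from $K$. Removing the nodes of both leaves the *remainder*, and $s$ is a complete sequence for the remainder. None of $K,M,s$ may involve a fact of $H$.

The *type* of a plan consists of $|K|$, $|M|$, $|s|$, and whether the remainder is empty. There are polynomially many types. We count the plans of each type bottom-up, and finally add up the types with $K=M=\emptyset$.

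**Single Nodes and Unions.** A single node has the plan with everything empty. If it is not in $H$, it also has the plan that puts it in $K$. A plan for a disjoint union consists of plans for the two sides and one of the $\binom{|s_1|+|s_2|}{|s_1|}$ interleavings of their sequences.

**Joins.** Let $(K,M,s)$ be a plan for a join. A consistent set lies within one side. We can therefore write $s=s's''$, where $s'$ is the shortest prefix after which some side is empty. Define a plan $(K_i,M_i,s_i)$ for side $i$ as follows:

- $M_i$ contains the edges inside side $i$ that belong to $M$ or are deleted by $s'$ as pairs.
- $K_i$ contains all other nodes of side $i$ that are removed by $K$, $M$ or $s'$.
- $s_i=s''$ if side $i$ is non-empty after $s'$, and $s_i$ is empty otherwise.

At least one of these two plans has an empty remainder. Conversely, fix such a pair of plans. Each of its preimages arises exactly once from the following choices:

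1. Integers $c,c',a_1,a_2,b_1,b_2\ge0$.
2. In each $K_i$, disjoint subsets of sizes $c$, $c'$ and $a_i$, and in each $M_i$, a subset of size $b_i$.
3. A bijection between the two $c$-subsets, giving the crossing edges of $M$, and one between the two $c'$-subsets, giving the crossing pairs of $s'$.
4. An order of the $g=c'+a_1+a_2+b_1+b_2$ operations of $s'$. These are the crossing pairs, the $a_i$ chosen single nodes, and the $b_i$ chosen edges. If $g>0$, the last operation must touch every side whose remainder is empty.

The last condition says precisely that both sides are non-empty before every operation of $s'$. So all these operations are justified, and $s'$ is the required shortest prefix.

The number of choices in step 4 is one if $g=0$. Otherwise it is $(g-1)!\,c'$ if both remainders are empty, and $(g-1)!\,(c'+a_i+b_i)$ if only that of side $i$ is empty. Steps 2 and 3 contribute multinomial coefficients and the factor $c!\,c'!$. The resulting plan has
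$$|K|=\sum_i(|K_i|-c-c'-a_i),\qquad|M|=c+\sum_i(|M_i|-b_i),\qquad|s|=g+|s_1|+|s_2|.$$
Its remainder is empty exactly when $g=0$ and both remainders are empty.

All these quantities depend only on the two types and the six integers. This gives a recurrence with polynomially many terms, on numbers of polynomial bit length. ∎

### B.2 Proof of Lemma 5.3

Let $c_\ell$ count the complete sequences for $D$ of length $\ell$ that keep $S$. Then $c_L=L!\,a(D,S)$. We claim that
$$c_{L-j}\le(d+2)^{6j}\,c_L.$$

In a sequence of length $L-j$, the number of pair deletions plus the number of kept facts outside $S$ equals $j$. So at most $2j$ facts outside $S$ are not deleted singly. Choose a shortest path from each of them to $S$, and let $T$ be the union of these paths without $S$. Then $|T|\le6j$.

Form a new sequence by deleting the facts outside $T\cup S$ in their original order, and then the facts of $T$ in non-increasing distance from $S$. The first deletions remain justified, since at least the same facts are present as before. The later ones are justified by the chosen paths. The new sequence has length $L$ and result $S$.

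To recover the original sequence, it suffices to record, for each of the last $|T|$ facts, the position at which it was originally deleted, or that it was kept. There are at most $(d+2)^{6j}$ such records, which proves the claim.

A sequence of length $\ell$ for $D$ extends to one for $D^+$ in $3^z(z+\ell)!/\ell!$ ways. Lowering $\ell$ by one multiplies this number by $\ell/(z+\ell)\le d/z$. The sequences with $\ell=L$ give the stated main term, and the others give
$$\eta\le\sum_{j\ge1}\bigl((d+2)^6d/z\bigr)^j\le1/d.\qquad∎$$

### B.3 Proof of Lemma 5.4

In $D_\emptyset$, every fact outside $S$ conflicts with $S$, so $a(D_\emptyset,S)=1$.

Once $x$ is added to $S$, every other edge at $w_e$ meets its ordering condition automatically. The other pendant edges at $w_e$ then affect no condition and can be discarded. The two edges $vw_e$ matter only through their endpoints $v$, exactly as their replacements $vr_i$ do. This proves the second assertion.

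For the estimate, put $\mu=|E|\le3n/2$. Call the edges $vr_0$ and $vw_e$ of $D_E$ *core edges*. There are at most $4n$ of them. Generate the random order by independent exponential times of mean one, and let $t_e$ be the earlier of the two core times at $w_e$.

The pendant edges at $w_e$ all meet their conditions exactly when they all come after $t_e$. Therefore
$$a(D_E,S)=\mathbb E\Bigl[\mathbf 1_{\mathcal V}\exp\Bigl(-n\sum_et_e\Bigr)\Bigr],$$
where $\mathcal V$ is the event that every $vw_e$ shares an endpoint with an earlier core edge.

**Upper Bound.** Let $v_ew_e$ be the first core edge at $w_e$. The nodes $v_e$ form a vertex cover $C$. Take these $\mu$ edges together with the first core edge at each $v\in C$. On $\mathcal V$ they are all distinct, because no $vw_e$ is first at both endpoints. Their times sum to at most $2\sum_et_e$, since the first edge at $v_e$ has time at most $t_e$. Summing over all sets of $\mu+\tau$ core edges gives
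$$a(D_E,S)\le2^{4n}(1+n/2)^{-\mu-\tau}\le\exp(7n)\,n^{-\mu-\tau}.$$

**Lower Bound.** Fix a minimum vertex cover $C$. Require the time of $vr_0$ to lie in $(0,1/n)$ for $v\in C$, and in $(0,1)$ for $v\notin C$. For each $e$, fix an edge $vw_e$ with $v\in C$ and require its time to lie in $(1/n,2/n)$. Require all other core times to exceed $1$.

This event has probability at least $\exp(-4n)\,n^{-\mu-\tau}$. It implies $\mathcal V$ and $n\sum_et_e\le3n$. Hence $a(D_E,S)\ge\exp(-7n)\,n^{-\mu-\tau}$. ∎

## C Proofs of Section 6

### C.1 Proof of Lemma 6.2

Call a step *idle* if it kills a fact that has no alive neighbor. The facts killed by idle steps are exactly those that outlive all their neighbors.

Let $D_t$ consist of the facts that, at time $t$, are alive or have been killed by an idle step. Facts of the second kind have no neighbor in $D_t$. So the justified operations on $D_t$ are exactly the enabled clocks whose steps would not be idle. An idle step changes neither $D_t$ nor this set of clocks. By memorylessness, the next non-idle step is uniform over the set. The non-idle steps thus form a complete sequence distributed according to $M^{\mathsf{uo}}_\Sigma$. ∎

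### C.2 Proof of Proposition 6.3

Run the process on $D\setminus H$ with the same clocks, and let $T'_g$ be its death times. For $f\in H$, put $L_f=\sum_{g\in N(f)}T'_g$. This is well defined because $H$ is consistent.

Suppose that, for all $f\in H$ and $g\in N(f)$, the clock $\{f,g\}$ rings after $T'_g$, and that each clock $\{f\}$ rings after $L_f$. Then the two processes agree on $D\setminus H$, and every $f\in H$ outlives its neighbors. The clocks in these conditions are distinct and independent of the times $T'_g$. By Jensen's inequality,
$$\pi^{\mathsf{uo}}_D(H)\ge\mathbb E\exp\Bigl(-2\sum_{f\in H}L_f\Bigr)\ge\exp\Bigl(-2\sum_{f\in H}\mathbb EL_f\Bigr).$$

Fix $f\in H$ and an FD $R:X\to Y$, and let $K$ be the set of facts that violate it together with $f$. All facts of $K$ agree on $X$. When $j$ of them are alive, each conflicts with at least $j-\rho$ of the others, where $\rho=\rho(D)$. So at least $j+j(j-\rho)_+/2$ clocks inside $K$ are enabled. The expected time during which exactly $j$ are alive is at most the reciprocal of this number. Hence
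$$\mathbb E\sum_{g\in K}T'_g\le\sum_{j=1}^{|D|}\frac1{1+(j-\rho)_+/2}\le\rho+2\ln|D|.$$
Summing over the FDs bounds $\mathbb EL_f$ and proves the proposition. ∎

### C.3 Proof of Proposition 6.4

The probability $p$ is exponentially small, so we need a description of the process that fails with even smaller probability. We establish it first, and then derive the two bounds. Throughout, $n$ is sufficiently large.

#### Step 1: Hazards

For a fact $g$, define
$$h_g(t)=t+\sum_{g'\in N(g)}\min(t,T_{g'}),\qquad\theta_g=h_g(T_g).$$
The function $h_g$ is continuous and strictly increasing, so $g$ is alive at time $t$ exactly when $h_g(t)<\theta_g$. While $g$ is alive, the slope of $h_g$ is the number of enabled clocks that contain $g$. The second assertion of the next lemma is an instance of Meyer's time-change theorem [12].

**Lemma C.1.** *For every set $S$ of facts and all $\lambda_g\ge0$,*
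$$\Pr(\theta_g\ge\lambda_g\text{ for all }g\in S)\le\exp\Bigl(-\tfrac12\sum_{g\in S}\lambda_g\Bigr).$$
*If $S$ is consistent, then the $\theta_g$ with $g\in S$ are independent exponentials of mean one.*

*Proof.* Put $\lambda=\sum_g\lambda_g$. Call $g\in S$ *exposed* while it is alive and $h_g(t)<\lambda_g$. Let $\kappa(t)$ count the enabled clocks that contain an exposed fact, and let $\sigma$ be the first time such a clock rings. The event in question is $\sigma=\infty$.

The time $\sigma$ has intensity $\kappa$, and $\int_0^\infty\kappa\le\lambda$. Hence $\mathbf 1[\sigma>t]\exp(\int_0^t\kappa)$ is a bounded martingale, and
$$\mathbb E\Bigl[\mathbf 1[\sigma=\infty]\exp\Bigl(\int_0^\infty\kappa\Bigr)\Bigr]=1.$$
On $\sigma=\infty$, each $g$ stays exposed until $h_g$ reaches $\lambda_g$. A clock contains at most two facts, so $\int\kappa\ge\lambda/2$. If $S$ is consistent, a clock contains at most one fact of $S$, so $\int\kappa=\lambda$. The probability is then exactly $\exp(-\lambda)$, which determines the joint distribution. ∎

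#### Step 2: Typical Runs

For a set $K$ of facts, let $K(t)$ be the number alive at time $t$, and put $\widehat K(t)=\int_0^tK(s)\,ds$. All facts of a class $K$ share one function $h_K$. It equals $t$ plus the sum of $\widehat{K'}(t)$ over the classes $K'$ that conflict with $K$.

Call a run *typical* if, for every class $K$ and every $t$:

- **(T1)** $\tfrac12|K|\exp(-h_K(t))-q^4\le K(t)\le2|K|\exp(-h_K(t))+q^4$.
- **(T2)** If $h_K(t)\ge q^4$, then $K(t)=0$.
- **(T3)** At most $2\widehat K(t)+q^4$ facts of $K$ have died alone by time $t$.

**Lemma C.2.** *A run is typical with probability at least $1-4^{-q^3}$.*

*Proof.* Let $\Phi(\lambda)=|\{g\in K:\theta_g>\lambda\}|$, so that $K(t)=\Phi(h_K(t))$. By Lemma C.1, for $1\le i\le|K|$ the variable $\Phi_i=\Phi(\ln(|K|/i))$ is binomial with mean $i$. Thus $\mathbb E\exp(\Phi_i)\le\exp(2i)$ and $\mathbb E\exp(-\Phi_i)\le\exp(-i/2)$. By Markov's inequality,
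$$i/2-q^4/2\le\Phi_i\le2i+q^4/2$$
fails with probability at most $2\exp(-q^4/2)$. Since $\Phi$ is monotone, these bounds for all $i$ imply (T1) for all $t$, by rounding $|K|\exp(-h_K(t))$ up and down.

Property (T2) fails only if $\Phi(q^4)>0$, which has probability at most $|K|\exp(-q^4)$.

The number $J(t)$ of facts of $K$ that have died alone has intensity $K(t)$. As $\exp(1)-1\le2$, the process $\exp(J(t)-2\widehat K(t))$ is a nonnegative supermartingale. By the maximal inequality, (T3) fails with probability at most $\exp(-q^4)$.

The total failure probability is at most $4|D_G|\exp(-q^4/2)\le4^{-q^3}$. ∎

We use three times:
$$t_0=q^{-5},\qquad t_1=q^{-12},\qquad t_2=20q^{-97}.$$
Let $P=\bigcup_vP_v$, so that $|P|=q$. When an edge $e=vv'$ is fixed, we write $O,Z$ for $O_e,Z_e$. We write $X,Y,W$ for its classes at $v$, and $X',Y',W'$ for those at $v'$.

**Lemma C.3.** *In a typical run, the following hold for every edge $e=vv'$.*

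1. *$Z(t_2)=0$, and $\widehat Z(t)\le1$ for all $t$.*
2. *$\min(\widehat Y(t_0),\widehat{Y'}(t_0))\le1$.*
3. *If $\widehat Y(t_0)\le1$, then $h_{P_v}(t_0)\ge2\ln(3q)$.*

*Proof.* (1) We have $\widehat Z(t_2)\le q^{96}t_2\le1$. For $t\le t_2$ this gives $h_O(t)\le2$, and so $O(t)\ge q^{101}/20$ by (T1). Hence $h_Z(t_2)\ge q^4$, and (T2) applies.

(2) Suppose that both values exceed $1$. Let $\sigma<t_0$ be the first time at which one of them reaches $1$. By symmetry, assume $\widehat{Y'}(\sigma)=1$. For $t\le\sigma$,
$$h_X=t+\widehat Z+\widehat Y+\widehat{X'}\le3+\widehat{X'},\qquad h_{Y'}\ge\widehat{X'}.$$
Apply the lower bound of (T1) to $X$ and the upper bound to $Y'$. This gives
$$Y'(t)\le4\exp(3)\,q^{-5}\bigl(X(t)+q^4\bigr)+q^4\le81q^{-5}X(t)+2q^4.$$
Integrating yields $1\le81q^{-5}\widehat X(\sigma)+2/q$. Thus $h_Y(\sigma)\ge\widehat X(\sigma)\ge q^4$, and $Y(\sigma)=0$ by (T2). Then $\widehat Y(t_0)=\widehat Y(\sigma)\le1$, a contradiction.

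(3) Put $\beta=\sum_{e'\ni v}\widehat{W_{e'v}}(t_0)$, which is at most $h_{P_v}(t_0)$. For $t\le t_0$ we have $h_W(t)\le(1+m)t+1+\beta\le2+\beta$. By (T1), $W(t)\ge q^{10}\exp(-\beta)/15-q^4$. Integrating gives $\beta\ge q^5\exp(-\beta)/15-1$. Hence
$$\exp(2\beta)\ge(1+\beta)\exp(\beta)\ge q^5/15\ge(3q)^4.\qquad∎$$

#### Step 3: The Upper Bound

Let $I$ be the set of nodes $v$ such that $\widehat{Y_{ev}}(t_0)>1$ for every edge $e$ at $v$. In a typical run, $I$ is independent by Lemma C.3(2).

Let $J$ count the facts $g\in P$ with $\theta_g\ge2\ln(3q)$. By Lemma C.3(3), in a typical run $J$ counts every fact alive at $t_0$ in a class $P_v$ with $v\notin I$. Hence $P(t_0)\le m\alpha+J$. By Lemma C.1,
$$\mathbb E\,4^J=\sum_{S\subseteq P}3^{|S|}\Pr\bigl(\theta_g\ge2\ln(3q)\text{ for all }g\in S\bigr)\le(1+1/q)^q\le3.$$

Let $J'$ count the clocks that contain a fact of $U$ and ring by time $t_0$. Then $U(t_0)\ge q^3-J'$. Exactly $q^3(q+2)$ clocks contain a fact of $U$, so
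$$\mathbb E\,4^{J'}\le(1+3q^{-5})^{q^3(q+2)}\le3.$$
By the Cauchy–Schwarz inequality, $\mathbb E\,2^{J+J'}\le3$.

Now condition on the run up to $t_0$. For $f$ to be kept, at least $U(t_0)-P(t_0)$ further facts of $U$ must die alone while $f$ is alive, and none may die together with $f$. While $f$ is alive, these two kinds of step have equal rates. The conditional probability of keeping $f$ is therefore at most $\min(1,2^{P(t_0)-U(t_0)})$. Taking expectations and separating the atypical runs, we obtain
$$p\le4^{-q^3}+2^{m\alpha-q^3}\,\mathbb E\,2^{J+J'}\le4\cdot2^{m\alpha-q^3}.$$

#### Step 4: The Lower Bound

Now let $I$ be a fixed maximum independent set, and consider an edge $e=vv'$ with $v\in I$.

**Creating an Imbalance.** Run the process on $O\cup Z\cup X\cup X'\cup Y\cup Y'$ alone, with the same clocks. Let $\mathcal E_e$ be the event that, in this restricted process:

- each of the first $|Z|$ steps kills a fact of $Z$ together with a partner, and
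- the number $\Delta$ of partners in $X$ minus partners in $X'$ is at least $q^{22}$.

**Lemma C.4.** $\Pr(\mathcal E_e)\ge q^{-292}$.

*Proof.* Suppose that all steps so far were of the required kind, and that $j$ facts of $Z$ remain. They have $s_j=q^{101}+2q^{50}-q^{96}+j$ possible partners. The number of enabled clocks is at most
$$js_j+(s_j+j+2q^{45})+(q^{100}+2q^{95})\le(j+2)s_j.$$
There are $\prod_jjs_j$ sequences of $|Z|$ steps of the required kind. Each has probability at least $\prod_j1/((j+2)s_j)$. This is its probability under the uniform distribution on these sequences, multiplied by
$$\prod_{j=1}^{|Z|}\frac j{j+2}\ge|Z|^{-2}=q^{-192}.$$

Under the uniform distribution, the partners form a uniform $|Z|$-subset of $O\cup X\cup X'$. A given fact belongs to it with probability $r=q^{96}/(q^{101}+2q^{50})$, and a given pair with probability $r'\le r^2$. The variable $\Delta$ is symmetric about zero, and
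$$\mathbb E\Delta^2=2q^{50}(r-r')\ge q^{45}.$$
Since $|\Delta|\le q^{50}$, we get $\Pr(\Delta\ge q^{22})\ge(q^{45}-q^{44})/(2q^{100})\ge q^{-100}$. ∎

**Propagating the Imbalance.** We return to the process on all of $D_G$.

**Lemma C.5.** *In a typical run in which $\mathcal E_e$ holds, $W(t_1)=0$.*

*Proof.* Every clock that contains a fact of $O\cup Z\cup X\cup X'$ belongs to the restricted process. During the first $|Z|$ steps of that process, all of $Y\cup Y'$ is alive in it. Earlier deaths in $Y\cup Y'$ in the full process can only disable clocks. By induction on the ringing times, the two processes agree on $O\cup Z\cup X\cup X'$ throughout these steps. In particular, the facts of $Z$ have the same partners in both. By Lemma C.3(1), these steps are over by time $t_2$.

By (T2), it suffices to show that $\widehat Y(t_1)\ge q^4$. Suppose not. For $t\le t_1$,
$$h_Y=t+\widehat W+\widehat X\le1+\widehat X,\qquad h_{X'}\ge\widehat X.$$
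Apply the lower bound of (T1) to $Y$ and the upper bound to $X'$. This gives $X'(t)+Y(t)\le12q^5(Y(t)+q^4)$. Integrating,
$$\widehat{X'}(t_1)+\widehat Y(t_1)\le24q^9.\tag{1}$$

Consider the balance $X'(t)+Y(t)-X(t)-Y'(t)$, which starts at zero. It is unchanged by the death of an $X$–$X'$, $X$–$Y$ or $X'$–$Y'$ pair. The steps involving $Z$ raise it by $\Delta\ge q^{22}$ in total. The only other steps that lower it are deaths of $Y$–$W$ pairs, of which there are at most $q^{10}$, and lone deaths in $X'\cup Y$. By (T3) and (1), there are at most $48q^9+2q^4$ of the latter up to time $t_1$.

Thus $X'(t)+Y(t)\ge q^{22}/2$ throughout $[t_2,t_1]$. The left-hand side of (1) is then at least $q^{10}/4$, a contradiction. ∎

Let $\mathcal E_0$ be the event that no clock containing a fact of $\{f\}\cup U\cup P$ rings by time $t_1$. There are at most $2nq^{11}$ such clocks, so $\Pr(\mathcal E_0)\ge1/2$.

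Each edge has at most one endpoint in $I$. The event $\mathcal E_0$ and the at most $n^2/2$ events $\mathcal E_e$ depend on disjoint sets of clocks, and so they are independent. By Lemmas C.2, C.4 and C.5, with probability at least
$$\tfrac12q^{-146n^2}-4^{-q^3}\ge q^{-150n^2},$$
the state at time $t_1$ has the following two properties:

- All facts of $\{f\}\cup U\cup P$ are alive.
- All classes $W_{ev}$ with $v\in I$ are dead.

**Keeping $f$.** By the Markov property, we may restart the process from any such state. Consider only the steps that kill a fact of $\{f\}\cup U\cup P$. Call such a step *good* if it kills a fact of $P$ together with a fact of $U$ or of a $W$-class.

Suppose that all these steps so far were good, and that $j\ge1$ facts of $P$ and $u$ facts of $U$ remain. Then $u\ge q^3-q$. Good steps have rate at least $uj$. The others have rate at most $2u+1+j(j+1)/2\le3u$. So the next step is good with probability at least $j/(j+3)$. All of $P$ dies through good steps, before any other step of this kind, with probability at least
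$$\prod_{j=1}^q\frac j{j+3}\ge q^{-3}.$$

In that case, the $m\alpha$ facts of the classes $P_v$ with $v\in I$ all die together with facts of $U$, since their $W$-classes are dead. The component of $f$ is now a star with $u\le q^3-m\alpha$ leaves. Its center outlives all leaves with probability
$$\prod_{i=1}^u\frac i{2i+1}\ge\frac{2^{-u}}{u+1}\ge q^{-3}\,2^{m\alpha-q^3}.$$

Multiplying the three probabilities and applying Lemma 6.2 gives $p\ge q^{-150n^2-6}\,2^{m\alpha-q^3}$. This completes the proof of Proposition 6.4, and hence of Theorem 6.1. ∎
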